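# Uncorrelated connectivity and the possible distributions of firing rates in asynchronous networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: Cortical firing rates are roughly lognormal, and it has been debated whether this requires correlated synapses or only nonlinear neurons. We determine which rate distributions uncorrelated synapses can produce when the neuron model is left free. We consider large discrete-time networks of identical neurons in an asynchronous state. The neurons may be spiking or graded. They must have bounded output, forget their initial state, and receive some noise, however weak. Write the rate of a random cell as a nondecreasing function $Q(Z)$ of a standard normal variable. We prove that the distributions these networks can approach, up to scale, are exactly those with $\mathbb E\,Q'(Z)^2\le \mathbb E\,Q(Z)^2$. A lognormal distribution qualifies if and only if the standard deviation of its logarithm is at most one, which is about the value reported in auditory cortex. By an entropy measure, the lognormal of width one is the unique sparsest distribution in this class. We also give a sharp lower bound on the fixed differences between cells, such as correlations among synapses on a dendrite, that sparser firing requires.

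## Introduction

In a recurrent circuit the distribution of firing rates helps to determine itself. The rates set the spread of synaptic input across cells, and that spread sets the rates. A measured distribution may therefore carry information about the wiring.

Koulakov, Hromadka and Zador (2009) applied this reasoning to the lognormal distributions of synaptic weights (Song et al., 2005) and of spontaneous rates (Hromadka et al., 2008). In their linear model, independent ("white-noise") weights give nearly equal rates. Lognormal rates appear when the synapses onto each cell share a common factor, and they proposed that cortex has such correlations. Roxin et al. (2011) offered another account: in a random balanced network, an expansive input-output curve turns Gaussian inputs into skewed rates. Rate distributions have been calculated for several particular neuron models (Amit and Brunel, 1997; van Vreeswijk and Sompolinsky, 1998; Schmidt et al., 2023). Such calculations cannot show that a distribution is out of reach of white-noise connectivity, because another neuron model might succeed.

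We ask two questions. First, which distributions can a white-noise network produce in an asynchronous state if the neuron model is arbitrary? For identical, noisy neurons with bounded output and fading memory, we find a necessary and sufficient condition with no free parameter. Second, is the lognormal special among these distributions? We find that it is the extreme case.

Two ingredients are known from mean-field theory. The static variance of the input is proportional to the mean squared rate (van Vreeswijk and Sompolinsky, 1998). The product of the weight variance and the mean squared susceptibility cannot exceed one. The second fact is the stability condition for fixed points (Sompolinsky et al., 1988; Kadmon and Sompolinsky, 2015). It also appears in cavity calculations for fluctuating states of general units, where activity is split into a linear response and a residual (Clark, 2026). We prove both facts for our class of networks, using the same splitting. What is new, to our knowledge, is the resulting characterization of rate distributions, the extremal role of the lognormal, and the bound on the structure that sparser firing requires.

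## Methods

### Network

Time is discrete, with an arbitrarily short step. There are finitely many populations $a$. Their sizes $N_a$ all tend to infinity, which we write as $N\to\infty$. Neuron $i$ of population $a$ has output $x_i(t)\in[0,1]$, drive $h_i(t)$ and input $u_i(t)$:

$$h_i(t)=m_a(t)+g_a(t)\sum_j J_{ij}\,x_j(t-1),\qquad u_i(t)=h_i(t)+\sqrt\varepsilon\,\eta_i(t). \tag{1}$$

The $\eta_i(t)$ are independent standard normal variables, and $\varepsilon>0$ is arbitrary. $J_{ij}$ is the deviation of a synaptic weight from its mean. The mean weights deliver the same current to every cell of a population. This current is part of the common input $m_a(t)$, together with external drive and global inhibition. The gain $g_a(t)\ge0$ allows homeostatic scaling.

The connectivity is *white-noise* if the $J_{ij}$ are independent, their law depends only on the network size and on the populations $a\ni i$ and $b\ni j$, and

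$$N_b\,\mathbb E J_{ij}^2\to\kappa_{ab}<\infty,\qquad N_b\,\mathbb E\big[J_{ij}^2;\,|J_{ij}|>\delta\big]\to0\quad\text{for all }\delta>0. \tag{2}$$

For example, each synapse may be present with probability $k/N_b$, with a lognormal strength of order $k^{-1/2}$ and a sign set by $b$. Here $k$ may diverge at any rate, provided $k/N_b$ converges.

The common input and the gain may be prescribed or produced by feedback. Precisely, $m_a(t)$ may be any measurable function of the cells' private variables (defined below) and of their differences $u-m$ up to time $t$. The same holds for $g_a(t)$ up to time $t-1$. Instantaneous inhibition of any strength is thus allowed. We assume that for each $t$ both quantities converge in probability to constants as $N\to\infty$, and we denote the limits by the same letters.

### Neurons

Each neuron has a state $y(t)$ and may carry a fixed *label* $\theta$, such as a threshold or a factor multiplying all of its input. It evolves by

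$$y(t)=F_a\big(y(t-1),u(t),\omega(t),\theta\big),\qquad x(t)=X_a\big(y(t),\theta\big). \tag{3}$$

All variables lie in Borel subsets of Euclidean spaces, and $F_a$, $X_a$ are measurable. Within a population, the pairs $(\theta,y(0))$ are i.i.d., and the intrinsic noises $\omega(t)$ are i.i.d. over cells and times. These are the *private variables*. The pairs, the $\omega$'s, the $\eta$'s and $J$ are mutually independent. We call the neurons *identical* if there are no labels. We make two assumptions.

**(N1) Regularity.** Each $x(t)$, as a function of $u(1),\dots,u(t)$ and the private variables, is continuous at almost every point. The measure is Lebesgue measure for the inputs times the law of the private variables.

**(N2) Forgetting.** There are numbers $\beta_k$ with $\beta_0=1$ and $\sum_k\beta_k<\infty$ such that, for every label and every deterministic drive $h(1),\dots,h(k)$, the expectation of $x(k)$ differs by at most $\beta_k$ between any two initial states.

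Any neuron with finite memory satisfies (N2). The rate neuron $x(t)=\lambda x(t-1)+(1-\lambda)\phi(u(t))$, with $0\le\lambda<1$ and piecewise continuous $\phi$, satisfies both assumptions. So does the leaky integrate-and-fire neuron with voltage bounded below: the input noise lets two copies be coupled to the same voltage with a fixed positive probability at each step. Forgetting is required only of the isolated cell. The network may be chaotic or multistable.

### Asynchronous states and firing rates

The population autocorrelation $N_a^{-1}\sum_{i\in a}x_i(t)x_i(t')$ has a deterministic limit $K_a(t,t')$ (Lemma 1). The network is in an *asynchronous state* along times $t_\ell\to\infty$ if, for all integers $t,t'$,

$$m_a(t_\ell+t)\to m_a,\qquad g_a(t_\ell+t)\to g_a,\qquad K_a(t_\ell+t,t_\ell+t')\to C_a(t-t'), \tag{4}$$

and $C_a(\tau)$ has a limit $C_a(\infty)$ as $\tau\to\infty$. In words, the population statistics are stationary and contain no persistent oscillation. Single cells may fluctuate strongly.

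The firing rate $f$ of a cell is its average output over the steps $t_\ell+1,\dots,t_\ell+T$. We let $N$, then $\ell$, then $T$ tend to infinity. The distribution of $f$ across a population then converges to a law $\nu$ (Supplement, Section 3). We exclude silent populations, for which $\nu=\delta_0$.

### Steepness of a distribution

For a law $\nu\ne\delta_0$ on $[0,\infty)$, let $Q_\nu$ be the nondecreasing function for which $Q_\nu(Z)$ has law $\nu$, where $Z$ is standard normal. Its graph is the normal quantile plot of the rates. The *steepness* of $\nu$ is

$$S(\nu)=\frac{\mathbb E\,Q_\nu'(Z)^2}{\mathbb E\,Q_\nu(Z)^2}. \tag{5}$$

We set $S=\infty$ unless $Q_\nu$ is locally absolutely continuous and both expectations are finite. Steepness does not depend on the unit of rate. If $\ln f$ is normal with standard deviation $\sigma$, then $Q_\nu(z)\propto e^{\sigma z}$ and $S=\sigma^2$. We call $\sigma$ the width.

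## Results

All results concern the white-noise networks defined in Methods. The proofs are in the Supplement.

### White-noise networks yield lognormal firing up to width one

Call a law $\nu\neq\delta_0$ *attainable* if it is a weak limit of rescaled rate distributions, each belonging to an asynchronous state of one population of identical neurons. The neuron model, noise, feedback and weight distribution may all change along the sequence. Limits are needed because outputs are bounded and the lognormal is not.

**Theorem 1.** *A law $\nu\ne\delta_0$ on $[0,\infty)$ is attainable if and only if $S(\nu)\le1$. The networks that approach it can be built from any prescribed white-noise ensemble with $\kappa>0$. In particular, a lognormal distribution is attainable if and only if $\sigma\le1$.*

The reason is that the same synapses transmit both differences between cells and fluctuations in time. Put $G=g^2\kappa$. The time-averaged drive varies across cells as $m+\sqrt q\,Z$, with $q=G\,\mathbb Ef^2$. A cell's rate is a function $Q(Z)$ with slope $\sqrt q\,\chi$, where $\chi$ is its susceptibility to steady current. Therefore

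$$\frac{\mathbb E\,Q'^2}{\mathbb E\,Q^2}=G\,\mathbb E\chi^2. \tag{6}$$

The right side is the factor by which linear response multiplies the variance of slow fluctuations on one pass through the network. Noise is added on every pass, so in a stationary state this factor cannot exceed one. The left side is at least $S(\nu)$.

Thus lognormal weights and lognormal rates with $\sigma\le1$ can coexist without correlations, in line with Roxin et al. (2011). For $\sigma>1$, no neuron model in our class lets a homogeneous, asynchronous white-noise population approach the distribution.

### Broad distributions require variable firing

Let $V(T)$ be the variance of a cell's summed output over $T$ steps, taken about that cell's own mean and averaged over cells. Let $D(T)$ be the corresponding variance across trials in which the same drive $h$ is replayed. Equation (14) gives the formal definitions. Put $V=\liminf V(T)/T$ and $V_0=\lim D(T)/T$.

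**Theorem 2.** *In an asynchronous state of one population of identical neurons whose rates are not all equal, $V_0>0$ and*

$$\frac V{V_0}\ \ge\ \frac1{1-S(\nu)}. \tag{7}$$

*If $S(\nu)=1$, then $V=\infty$.*

For Poisson-like spike generation, $V_0$ is about the mean rate, so $V/V_0$ is a long-window Fano factor. Inequality (7) then bounds a temporal statistic by a static one.

### The lognormal is the sparsest attainable distribution

We measure sparseness by the entropy

$$H(f)=\mathbb E\left[\frac{f^2}{\mathbb Ef^2}\ln\frac{f^2}{\mathbb Ef^2}\right]. \tag{8}$$

The number $e^{-H}$ is the effective fraction of cells that carry the squared activity. A lognormal has $H=2\sigma^2$.

**Theorem 3.** *Let $f$ have an attainable law $\nu$.*

*(a) $H(f)\le2S(\nu)\le2$. The first inequality is an equality exactly for lognormal laws (including $\sigma=0$). Hence the lognormal of width one is the only maximizer of $H$, up to scale.*

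*(b) Nearly maximal sparseness forces nearly lognormal rates. For an absolute constant $c>0$,*

$$c\,\inf_{A,\sigma}\mathbb E\big(Q_\nu(Z)-Ae^{\sigma Z}\big)^2\le\big(2-H(f)\big)\,\mathbb Ef^2 .$$

*(c) The coefficient of variation of $f$ is at most $\sqrt3$, and at most half of the cells are silent.*

The fraction one half is reached by $Q_\nu(z)=\max(z,0)$. This is the known onset of chaos in threshold-linear networks (Kadmon and Sompolinsky, 2015). We do not claim that $\sqrt3$ is optimal.

### Sparser firing requires fixed differences between cells

We now allow labels. The row-matrix of Koulakov et al. corresponds to a label that multiplies the cell's input. Let $\bar f=\mathbb E[f^2\mid\theta]^{1/2}$ be the root-mean-square rate of the cells with a given label. Then $H(\bar f)$ is the sparseness accounted for by the labels.

**Theorem 4.** *In an asynchronous state of one population with arbitrary labels,*

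$$H(\bar f)\ \ge\ H(f)-2. \tag{9}$$

*The constant 2 cannot be reduced.*

If each entropy is expressed as an equivalent lognormal width, (9) reads $\sigma_{\rm label}^2\ge\sigma^2-1$. Random recurrent wiring supplies at most one unit of variance to the logarithm of the rate. Labels must supply the rest.

### Experimental predictions

Koulakov et al. quote a coefficient of variation of almost 120% for spontaneous rates in auditory cortex. For a lognormal this means $\sigma^2\approx\ln2.44\approx0.89$, just inside the attainable range. By (7), a homogeneous, asynchronous white-noise population with this steepness must amplify slow count variance at least about ninefold. A smaller measured amplification would reject that explanation for every neuron model in our class. The number is sensitive to the fitted width, so it only illustrates the test.

Inequality (9) can be tested when rates and candidate labels, such as mean spine size, are measured in the same cells. A violation means that some relevant label was missed or that another hypothesis of the model fails.

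### Inhibitory neurons

With several populations, one may inherit its spread from another. Put

$$G_{ab}=g_a^2\kappa_{ab},\qquad q_a=\sum_bG_{ab}\,\mathbb Ef_b^2,\qquad P_{ab}=G_{ab}\,\mathbb Ef_b^2/q_a .$$

Thus $P_{ab}$ is the share of the static input variance of population $a$ that comes from population $b$.

**Theorem 5.** *In an asynchronous state of several populations, each made of identical neurons and having $q_a>0$, the matrix with entries $S(\nu_a)P_{ab}$ has spectral radius at most one. Consequently $S(\nu_a)P_{aa}\le1$ for every $a$, and $S(\nu_a)\le1$ for at least one $a$.*

The signs of the synapses play no role. In a closed circuit of this kind, the excitatory and inhibitory populations cannot both exceed the bound.

### Slow changes of state preserve the bound

**Theorem 6.** *Consider one population of identical neurons.*

*(a) Suppose that the network visits finitely many asynchronous states along different sequences of times, each with $q>0$. Average each cell's rates over these states with fixed weights. Then every limit point $\nu$ of the resulting distributions has $S(\nu)\le1$.*

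*(b) If instead the common input and gain may alternate at every step, rescaled rate distributions can approach every law on $[0,\infty)$.*

Pooling long epochs of different brain states therefore does not evade Theorem 1. Part (b) shows that the hypothesis of asynchrony cannot simply be dropped.

## Discussion

### Lognormal distributions as extremes

Lognormal rates are usually attributed to multiplicative growth or to an exponential nonlinearity. Theorem 3 gives a characterization that mentions neither. If a homogeneous, asynchronous white-noise population is nearly as sparse as it can be, in the sense of (8), its rates are nearly lognormal. Whether cortex is tuned in this way is an empirical question.

### Hebbian plasticity

Our bounds concern the signal that a cell transmits. Plasticity that rescales all incoming or all outgoing synapses of a cell, according to its own history, is part of the neuron model whenever (N1) and (N2) hold. Suppose that the transmitted signal grows as the power $1+p$ of the spike rate. Theorem 1 then limits lognormal spike rates to $\sigma\le1/(1+p)$. Strengthening the axons of active cells therefore lowers the limit, whereas synaptic depression can raise it. The equilibrium weights of the rule of Koulakov et al. contain a presynaptic factor of the first kind. Their eigenvector dynamics lie outside model (1), however, and we prove nothing about that rule itself.

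### Other possibilities

A steepness above one does not by itself identify dendritic correlations. Intrinsic heterogeneity, cell-specific external input and input from another population can also produce it. So can fast synchrony, which may matter in auditory cortex (DeWeese and Zador, 2006).

Our model excludes correlations between reciprocal synapses and weights that violate (2). It takes the large-network limit before the long-time limit. We verify asynchrony for the networks constructed in Theorem 1. For other networks it is a hypothesis.

### Conclusions

For homogeneous asynchronous networks of the class studied here, one inequality decides whether a rate distribution is compatible with uncorrelated synapses. For lognormal rates the boundary is at width one. Approaching it requires diverging slow variability, and crossing it requires additional structure.

# Supplementary material

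## 1. Introduction

Section 2 reduces the network to one neuron with Gaussian drive. Section 3 identifies the firing rate, and Section 4 bounds the variance of the output from below. Section 5 closes the feedback loop and proves Theorems 2 and 5. Section 6 completes Theorem 1. Sections 7 and 8 prove the remaining theorems.

We write $\|\phi\|^2=\mathbb E\,\phi(Z)^2$ and use the following known results.

**(A) Hermite expansion.** If $\phi$ has coefficients $a_j$ in the orthonormal Hermite basis, then $\|\phi\|^2=\sum a_j^2$ and $\|\phi'\|^2=\sum ja_j^2$. For jointly normal standard variables with correlation $\rho$, $\mathbb E\,\phi(Z)\phi(Z')=\sum a_j^2\rho^j$.

**(B) Gaussian rearrangement** (Ehrhard, 1984). Let $\phi:\mathbb R^d\to[0,\infty)$ be Lipschitz, let $\mathbf Z$ be a standard normal vector, and let $\nu$ be the law of $\phi(\mathbf Z)$. Then $Q_\nu$ is Lipschitz and $\|Q_\nu'\|^2\le\mathbb E|\nabla\phi(\mathbf Z)|^2$.

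**(C) Logarithmic Sobolev inequality.** For $\phi\ge0$ with $0<\|\phi\|<\infty$ and $\|\phi'\|<\infty$, put

$$\Delta(\phi)=2\|\phi'\|^2-\mathbb E\big[\phi^2\ln(\phi^2/\|\phi\|^2)\big].$$

Then $\Delta(\phi)\ge0$ (Gross, 1975), with equality exactly when $\phi(z)=Ae^{\sigma z}$ (Carlen, 1991). Moreover, $\Delta(\phi)\ge c\inf_{A,\sigma}\|\phi-Ae^{\sigma z}\|^2$ for an absolute constant $c>0$ (Dolbeault et al., 2025).

## 2. The large-network limit

Limits of this type are classical. The method of averaging the path density over independent rows comes from Ben Arous and Guionnet (1995) and Moynot and Samuelides (2002). We give a proof under our assumptions.

**Lemma 1.** *On every finite time interval, the empirical law of the private variables, inputs and outputs in population $a$ converges weakly, in probability, to the law for a single neuron (3) with input $h+\sqrt\varepsilon\eta$. The drive $h$ is Gaussian and independent of $\eta$ and of the private variables. Its mean is $m_a(t)$ and its covariance is*

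$$\Sigma_a(t,t')=g_a(t)g_a(t')\sum_b\kappa_{ab}K_b(t-1,t'-1),\qquad K_b(t,t')=\mathbb E\,x_b(t)x_b(t'), \tag{10}$$

*where $x_b$ is the output of the limiting neuron of population $b$.*

*Proof.* Let $\zeta_i$ be the private variables of cell $i$ on the whole interval, and put $v_i(t)=u_i(t)-m_a(t)$. Let $\mathcal F_t$ be generated by all $\zeta_i$ and all $v_i(1),\dots,v_i(t)$. The vector $\tilde x_a(t)=g_a(t)\,x(t-1)$ is $\mathcal F_{t-1}$-measurable.

We show by induction that the empirical law of $(\zeta_i,v_i(1),\dots,v_i(t))$ converges to the law of $\zeta$ times the centered Gaussian law with covariance $\Sigma_a+\varepsilon I$. For $t=0$ this is the law of large numbers.

Whenever the claim holds, the joint empirical law of inputs and outputs up to the same time also converges. Indeed, the common inputs converge, the limiting input law has a density, and (N1) permits the continuous mapping theorem. Since outputs are bounded, their empirical autocorrelations converge to $K_b$.

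Assume the claim at time $t-1$. Let $\gamma_\varepsilon$ be the centered normal density of variance $\varepsilon$. Given $J$ and the $\zeta_i$, the $v$'s up to time $t$ have joint density

$$\prod_i\prod_{s\le t}\gamma_\varepsilon\big(v_i(s)-J_i\cdot\tilde x_a(s)\big),$$

where $J_i$ is row $i$ and $a$ is the population of $i$. Each $\tilde x_a(s)$ is a function of the $\zeta$'s and earlier $v$'s alone. Averaging over the independent rows therefore gives $\prod_ip_{a,t}(v_i(1),\dots,v_i(t))$. Here $p_{a,t}$ is the density of

$$\big(J'\cdot\tilde x_a(s)+\sqrt\varepsilon\,\eta'(s)\big)_{s\le t}$$

for a fresh row $J'$ and fresh noise $\eta'$, with the $\tilde x_a(s)$ held fixed. The function $p_{a,t}$ is $\mathcal F_{t-1}$-measurable and has marginal $p_{a,t-1}$. Thus, given $\mathcal F_{t-1}$, the $v_i(t)$ are independent, with densities $p_{a,t}/p_{a,t-1}$ evaluated at their own pasts.

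Pass to a subsequence along which the gains and the earlier empirical laws converge almost surely. By (2) and the Lindeberg theorem, $(J'\cdot\tilde x_a(s))_{s\le t}$ is asymptotically normal with covariance (10). Since $\gamma_\varepsilon$ is bounded and Lipschitz, $p_{a,t}$ converges locally uniformly to the positive Gaussian density with covariance $\Sigma_a+\varepsilon I$. The conditional densities then converge locally uniformly. Hence they converge in $L^1$, uniformly over compact sets of pasts.

Take a bounded continuous test function. Its empirical average has conditional variance $O(1/N_a)$ given $\mathcal F_{t-1}$. By tightness of the pasts, its conditional mean is asymptotically the empirical average of its integral against the Gaussian conditional density. That integral is a bounded continuous function of $\zeta$ and the past, so the induction hypothesis applies. Every subsequence has a further subsequence of this kind, which gives convergence in probability. ∎

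From now on we work with the limiting neuron, and omit the population index where possible.

## 3. The firing rate as a function of the static input

**Mean response.** Let $\Psi^t(w_0,\dots,w_{t-1};\theta)$ be the expectation of $x(t)$ given the label and the drive $h(t-k)=w_k$. It is a Gaussian convolution of a bounded function, so it is smooth in $w$. By (N2), $|\Psi^{t'}-\Psi^t|\le\beta_t$ for $t'\ge t$. Hence $\Psi^t$ converges uniformly to a function $\Psi(w_0,w_1,\dots;\theta)$.

As a function of $w_k$ alone, $\Psi^t=\int\gamma_\varepsilon(u-w_k)\,b(u)\,du$. Here $b(u)$ is the expected output when the noisy input at lag $k$ equals $u$. By (N2), the values of $b$ lie in an interval of length $\beta_k$. Differentiating the kernel gives

$$|\partial_k\Psi^t|\le\frac{\beta_k}{\sqrt\varepsilon},\qquad|\partial_k^2\Psi^t|\le\frac2\varepsilon,\qquad \mathbb E\big[x(t)\,\eta(t-k)\mid h,\theta\big]=\sqrt\varepsilon\,\partial_k\Psi^t. \tag{11}$$

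Apply the inequality $\sup|\phi'|^2\le4\sup|\phi|\sup|\phi''|$ to $\Psi^{t'}-\Psi^t$ in the variable $w_k$. It shows that $\partial_k\Psi^t$ converges uniformly to $\partial_k\Psi$.

Given $h$ and $\theta$, the state is a Markov chain. By (N2), the conditional expectation of $x(t+\tau)$ given $y(t)$ ranges over an interval of length at most $\beta_\tau$. Therefore

$$\big|\operatorname{Cov}\big(x(t),x(t+\tau)\mid h,\theta\big)\big|\le\beta_\tau. \tag{12}$$

**Stationary drive.** Consider an asynchronous state. Each $C_b$ is positive semidefinite, and $C_b(\infty)$ is the mass of its spectral measure at zero. So $C_b-C_b(\infty)$ is also positive semidefinite. By (4) and (10), the finite-dimensional laws of $h(t_\ell+\cdot)$ converge to those of

$$h_*(t)=m+\sqrt q\,Z+\xi(t).$$

Here $\xi$ is a centered stationary Gaussian sequence with covariance $c(\tau)\to0$, the variables $Z,\xi,\theta$ are independent, and

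$$q_a=\sum_bG_{ab}C_b(\infty),\qquad c_a(\tau)=\sum_bG_{ab}\big[C_b(\tau)-C_b(\infty)\big]. \tag{13}$$

Put $\mu(t)=\Psi(h_*(t),h_*(t-1),\dots;\theta)$. For fixed $\theta$, both $\Psi$ and $\partial_k\Psi$ are uniform limits of bounded continuous functions of finitely many coordinates. So the conditional means $\mathbb E[x(t_\ell+t)\mid h,\theta]$ converge in law to $\mu(t)$. The convergence is joint with the label, the drive and the derivatives $\partial_k\Psi^{t_\ell+t}$.

It follows that the expected conditional covariance of $x(t_\ell+t)$ and $x(t_\ell+t')$ converges to $d(t-t')$, where

$$d(\tau)=C(\tau)-\mathbb E\,\mu(0)\mu(\tau),\qquad |d(\tau)|\le\beta_{|\tau|}.$$

The variances in Theorem 2 are

$$V(T)=\sum_{t,t'=1}^T\big[C(t-t')-C(\infty)\big],\qquad D(T)=\sum_{t,t'=1}^Td(t-t'). \tag{14}$$

Since $d$ is summable, $V_0=\lim D(T)/T$ exists.

**The rate.** Evaluating $\partial_k\Psi$ along $h_*$, define

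$$Q(z,\theta)=\mathbb E[\mu(0)\mid Z=z,\theta],\qquad\chi_k(z,\theta)=\mathbb E[\partial_k\Psi\mid Z=z,\theta],\qquad\chi=\sum_{k\ge0}\chi_k .$$

Distant blocks of $\xi$ are asymptotically independent, because $c(\tau)\to0$. Hence $\operatorname{Cov}(\mu(0),\mu(\tau)\mid Z,\theta)\to0$, and window averages of $\mu$ converge in $L^2$ to $Q(Z,\theta)$. By (12), the window average of $x$ differs from its conditional mean given $(h,\theta)$ by $O(T^{-1/2})$ in $L^2$.

Therefore the limiting law of $(f,\theta)$ is that of $(Q(Z,\theta),\theta)$. Precisely, the upper limit in $\ell$ of the Prokhorov distance to this law tends to zero as $T\to\infty$. We also obtain

$$C(\infty)=\mathbb EQ^2,\qquad \partial_zQ=\sqrt q\,\chi,\qquad V(T)=\mathbb E\operatorname{Var}\Big(\sum_{t=1}^T\mu(t)\,\Big|\,Z,\theta\Big)+D(T). \tag{15}$$

The first identity follows from $d(\tau)\to0$, and the third follows from the first. For the second, replace $\Psi$ by $\Psi^t$, use the chain rule, and let $t\to\infty$. The derivatives converge uniformly because the bounds in (11) are summable. In particular, $\chi$ is bounded and $Q$ is Lipschitz in $z$.

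## 4. Two lower bounds on the variance

Let $U(T)=\operatorname{Var}\sum_{t=1}^T\xi(t)$.

**Lemma 2.** *We have $V_0\ge\varepsilon\,\mathbb E\chi^2$. For every $\delta>0$ there is a finite $A$ such that, for all $T$,*

$$V(T)\ge(\mathbb E\chi^2-\delta)\,U(T)+D(T)-A. \tag{16}$$

*Proof.* Given $h$ and $\theta$, the noises $\eta(t_\ell+1),\dots,\eta(t_\ell+T)$ are centered and orthonormal. An output is independent of later noise. Bessel's inequality and (11) give

$$\operatorname{Var}\Big(\sum_{t=1}^Tx(t_\ell+t)\,\Big|\,h,\theta\Big)\ge\varepsilon\sum_{s=1}^T\Big(\sum_{k=0}^{T-s}\partial_k\Psi^{t_\ell+s+k}\Big)^2 .$$

Take expectations, let $\ell\to\infty$, and apply Jensen's inequality given $(Z,\theta)$. This yields

$$D(T)\ge\varepsilon\sum_{s=1}^T\mathbb E\Big(\sum_{k\le T-s}\chi_k\Big)^2.$$

Dividing by $T$ and letting $T\to\infty$ proves the first claim.

For the second, fix $Z$ and $\theta$. Put $\Xi_k=\sum_{t=1}^T\xi(t-k)$ and $Y=\sum_k\chi_k\Xi_k$. Gaussian integration by parts, applied to the approximants of $\Psi$ and passed to the limit, gives

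$$\mathbb E[\mu(t)\xi(s)\mid Z,\theta]=\sum_k\chi_k\,c(t-k-s)\qquad\text{for all } s,t.$$

So $Y$ is the orthogonal projection of $\sum_{t=1}^T\mu(t)$ onto the closed linear span of the $\xi(s)$. The conditional variance in (15) is therefore at least $\|Y\|_2^2$.

Each $\Xi_k$ has norm $\sqrt U$, and $\Xi_k-\Xi_0$ contains at most $2k$ terms. Hence

$$\|Y-\chi\Xi_0\|_2\le\frac2{\sqrt\varepsilon}\sum_k\beta_k\min\big(k\sqrt{c(0)},\sqrt U\big)\le\delta'\sqrt U+A'.$$

The last step splits the sum at a large fixed index. It holds for any $\delta'>0$, with $A'$ independent of $T$, $Z$ and $\theta$. If $B$ is a bound for $|\chi|$, then

$$\|Y\|_2^2\ge\chi^2U-2B\delta'U-2BA'\sqrt U.$$

Choose $2B\delta'\le\delta/2$ and use $2BA'\sqrt U\le\delta U/2+2B^2A'^2/\delta$. Averaging over $Z$ and $\theta$ gives (16). ∎

## 5. Self-consistency

Put

$$\Lambda_a=\frac{\mathbb E(\partial_zQ_a)^2}{\mathbb EQ_a^2}=\frac{q_a\,\mathbb E\chi_a^2}{\mathbb EQ_a^2}.$$

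For identical neurons, (B) gives $S(\nu_a)\le\Lambda_a$, whether or not $Q_a$ is monotone.

**Lemma 3.** *In every asynchronous state, with or without labels, the matrix $M_{ab}=\mathbb E\chi_a^2\,G_{ab}$ has spectral radius at most one.*

*Proof.* Rows with $\mathbb E\chi_a^2=0$ vanish, so it suffices to consider the principal submatrix on $\mathcal B=\{a:\mathbb E\chi_a^2>0\}$. Take $0<\delta<\min_{\mathcal B}\mathbb E\chi_a^2$. By (13), $U_a(T)=\sum_bG_{ab}V_b(T)$, and all terms are nonnegative. For $a\in\mathcal B$, Lemma 2 gives $D_a(T)\to\infty$. So for large $T$, (16) yields

$$V_a(T)>\sum_{b\in\mathcal B}(\mathbb E\chi_a^2-\delta)\,G_{ab}V_b(T)\ge0\qquad(a\in\mathcal B).$$

A nonnegative matrix that decreases every coordinate of a positive vector has spectral radius at most one. Let $\delta\to0$. ∎

For one population, (13) and (15) give $q=G\,\mathbb EQ^2$. Hence

$$\Lambda=G\,\mathbb E\chi^2\le1. \tag{17}$$

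For identical neurons this proves $S(\nu)\le1$ in every asynchronous state.

*Proof of Theorem 2.* If the rates are not all equal, then $\mathbb E\chi^2>0$, so $V_0>0$ by Lemma 2. Since $U=GV$ at each $T$, (16) becomes

$$(1-\Lambda+G\delta)\,V(T)\ge D(T)-A.$$

Divide by $T$, let $T\to\infty$ and then $\delta\to0$, and use $S(\nu)\le\Lambda\le1$. ∎

*Proof of Theorem 5.* We have $\Lambda_aP_{ab}=M_{ab}\,\mathbb EQ_b^2/\mathbb EQ_a^2$, so this matrix is similar to $M$. It dominates $S(\nu_a)P_{ab}$ entrywise, and the spectral radius is monotone on nonnegative matrices. The two consequences follow because the spectral radius is at least each diagonal entry and at least the smallest row sum. The rows of $P$ sum to one. ∎

## 6. The attainable distributions

*Proof of Theorem 1.* **Necessity.** By Section 5 and scale invariance, it remains to show that the condition $S\le1$ passes to weak limits. Let $\nu_k\to\nu\ne\delta_0$ with $S(\nu_k)\le1$. Then $Q_{\nu_k}\to Q_\nu$ almost everywhere.

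The Hermite coefficients of $\phi_k=Q_{\nu_k}/\|Q_{\nu_k}\|$ satisfy $\sum(1+j)a_j^2\le2$. So a subsequence converges, in $L^2$ and almost everywhere, to some $\phi$ with $\|\phi\|=1$ and $\|\phi'\|\le1$. Along a further subsequence, $\|Q_{\nu_k}\|$ has a limit in $[0,\infty]$. The value $0$ would force $Q_\nu=0$, and the value $\infty$ would force $\phi=0$. Thus $Q_\nu$ is a positive multiple of $\phi$, and $S(\nu)\le1$.

**Sufficiency.** Let $S(\nu)\le1$. By truncation and smoothing, choose bounded Lipschitz functions $\phi_k\ge0$ with $\|\phi_k-Q_\nu\|+\|\phi_k'-Q_\nu'\|\to0$. Add to $\phi_k$ the positive constant $\delta_k$ given by

$$\delta_k^2=\max\big(0,\|\phi_k'\|^2-\|\phi_k\|^2\big)+1/k .$$

Then $\delta_k\to0$ and $\|\phi_k'\|<\|\phi_k+\delta_k\|$. After rescaling, it therefore suffices to approach the law of $\phi(Z)$ when $\phi$ is Lipschitz, $0<\inf\phi\le\phi\le1$, and $L=\|\phi'\|^2/\|\phi\|^2<1$.

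Take the memoryless neuron $x(t)=\phi(u(t))$ with $x(0)=1$, and take $\varepsilon<1$. Let global feedback cancel the mean synaptic current, so that $m=0$. Let homeostasis set

$$g(t)^2=\frac{1-\varepsilon}{\kappa\,N^{-1}\sum_jx_j(t-1)^2}.$$

The gains converge in probability, by applying Lemma 1 one step at a time. In the limit every $u(t)$ is standard normal. Put $\rho(t,t')=\mathbb E\,u(t)u(t')$. By (10) and (A), for distinct $t,t'\ge1$,

$$\rho(t+1,t'+1)=(1-\varepsilon)\,\Gamma\big(\rho(t,t')\big),\qquad\Gamma(\rho)=\frac{\sum a_j^2\rho^j}{\sum a_j^2}. \tag{18}$$

On $[-1,1]$ we have $|\Gamma'|\le L$. So (18) is a contraction, and it maps $[0,1]$ into itself. Hence $\rho(t,t+\tau)$ converges to its unique fixed point $\rho_\varepsilon\in[0,1)$ for every $\tau\ne0$. The network is therefore asynchronous, with $q=\rho_\varepsilon$ and

$$Q(z)=\mathbb E\,\phi\big(\sqrt{\rho_\varepsilon}\,z+\sqrt{1-\rho_\varepsilon}\,Z\big).$$

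Since $\Gamma(1)=1$, the fixed-point equation gives $1-\rho_\varepsilon\le\varepsilon+L(1-\rho_\varepsilon)$. Thus $\rho_\varepsilon\to1$ and $Q\to\phi$ in $L^2$ as $\varepsilon\to0$. ∎

## 7. Sparseness

*Proof of Theorem 3.* Write $Q=Q_\nu$. Then $\Delta(Q)=(2S-H)\|Q\|^2$, and $S\le1$ by Theorem 1. Parts (a) and (b) follow from (C).

For (c) we adapt the argument of Carlen and Loss (1993) for the Nash inequality. Put $A_-=\mathbb E[Q;Z<0]$ and $A_+=\mathbb E[Q;Z>0]$. The function $Q(|z|)$ has only even Hermite coefficients. By (A), its variance is at most half its mean squared derivative, which gives

$$\mathbb E[Q^2;Z>0]\le\tfrac12\|Q'\|^2+2A_+^2 .$$

By monotonicity, $Q(z)\le Q(0)\le2A_+$ for $z<0$, so $\mathbb E[Q^2;Z<0]\le2A_-A_+$. Adding the two bounds and using $\|Q'\|\le\|Q\|$ gives $\mathbb Ef^2\le4(\mathbb Ef)^2$. The coefficient of variation is therefore at most $\sqrt3$.

If more than half of the cells are silent, $Q$ vanishes on $(-\infty,z_0]$ for some $z_0>0$. The odd function $\operatorname{sign}(z)\,Q(|z|)$ then has mean zero and is not linear. By (A) this implies $\|Q'\|>\|Q\|$, a contradiction. ∎

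*Proof of Theorem 4.* For each label, apply (C) to $Q(\cdot,\theta)$, whose norm is $\bar f$. Averaging over labels gives

$$\mathbb E[f^2\ln f^2]-\mathbb E[\bar f^2\ln\bar f^2]\le2\,\mathbb E(\partial_zQ)^2 .$$

Divide by $\mathbb Ef^2=\mathbb E\bar f^2$. By (17), $H(f)-H(\bar f)\le2\Lambda\le2$.

For sharpness, use the network of Section 6 with $x=\theta\,\phi(u)$ and any law of $\theta$ on $(0,1]$. The gain absorbs $\mathbb E\theta^2$, so (18) is unchanged. With the function $Q$ of that section, $f=\theta\,Q(Z)$ and $H(f)-H(\bar f)=H(Q(Z))$. Let a multiple of $Q$ approach $e^z$ in $L^2$. By Fatou's lemma, the lower limit of $H(Q(Z))$ is at least $2$. ∎

## 8. Changing states

*Proof of Theorem 6(a).* Index the states by $e$, with times $t^e_\ell$, weights $p_e$ and rate functions $Q_e$. Let $R_e$ be the average output over the window following $t^e_\ell$. Let $\hat Z_e$ be the average of $(h(t)-m(t))/\sqrt{q_e}$ over the same window. Below, limits are taken in $\ell$ and then in $T$.

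By Section 3 and the Lipschitz property of $Q_e$, we have $R_e-Q_e(\hat Z_e)\to0$ in $L^2$. The $\hat Z_e$ are centered and jointly Gaussian. From (10) and $q_e=\kappa g_e^2\|Q_e\|^2$,

$$\mathbb E\hat Z_e\hat Z_{e'}=\frac{\mathbb E R_eR_{e'}}{\|Q_e\|\,\|Q_{e'}\|}+o(1).$$

Pass to a subsequence along which this covariance matrix converges. Every limit point $\nu$ is then the law of $\phi(\mathbf Z)=\sum_ep_eQ_e(n_e\cdot\mathbf Z)$, where the $n_e$ are unit vectors with

$$n_e\cdot n_{e'}=\frac{\mathbb E\big[Q_e(n_e\cdot\mathbf Z)\,Q_{e'}(n_{e'}\cdot\mathbf Z)\big]}{\|Q_e\|\,\|Q_{e'}\|}\ge0 .$$

By the Cauchy–Schwarz inequality and (17),

$$\mathbb E|\nabla\phi|^2\le\sum_{e,e'}p_ep_{e'}(n_e\cdot n_{e'})\|Q_e'\|\|Q_{e'}'\|\le\sum_{e,e'}p_ep_{e'}(n_e\cdot n_{e'})\|Q_e\|\|Q_{e'}\|=\mathbb E\phi^2 .$$

Now (B) gives $S(\nu)\le1$. ∎

*Proof of Theorem 6(b).* Take $x(t)=\phi(u(t))$, where $\phi$ is Lipschitz with values in $[\delta,1]$, $\delta>0$, and $\phi(u)=\delta$ for $u\le-B$. At odd times set $g=0$ and $m=-B-1$. At even times set $g=1/(\delta\sqrt\kappa)$ and $m=0$.

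As $\varepsilon\to0$, the outputs at odd times tend to $\delta$ in $L^2$, uniformly in time. By (10), all variances and covariances of the inputs at even times then tend uniformly to one. So the average output over a window of even length converges in law to $(\delta+\phi(Z))/2$, uniformly in the window. Rescalings of these laws are weakly dense among all laws on $[0,\infty)$. ∎
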